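# Age of Information in a Long Path of Quasi-Reversible Queues with Overtaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calculate the asymptotic Age of Information at the end of $n\to\infty$ identical M/M/$c$ ($c\ge2$) or exponential processor-sharing queues in tandem. Arrivals are Poisson at any fixed stable load, and all classes of update packets cross the whole path. If $m$ is the mean sojourn time at one node, the mean age is $nm-(\sigma+o(1))\sqrt{n\log n}$, where the constant $\sigma>0$ is identified through a limiting variance. We refine this up to an error $o(\sqrt{n/\log n})$. A packet of a class with rate $\lambda_\alpha$ avoids being overtaken within its class with probability asymptotic to $(\lambda_\alpha\sigma)^{-1}\sqrt{(\log n)/n}$. For single-server processor sharing, the age and the sojourn time of these packets have the same Gaussian limit. On a long path, therefore, overtaking brings the age below the mean delay by an unbounded amount.

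## 1 Introduction

The Age of Information (AoI, or "age") at a receiver is the time elapsed since the generation of the freshest update it has received. When several classes of updates share a network, each class $\alpha$ has its own stationary age $H^\alpha$, with mean $\bar H^\alpha$. The metric matters in monitoring and control, where a packet is useful only if nothing fresher has arrived before it.

Queueing calculations of the AoI in networks mostly assume that packets keep their order. Koukoutsidis [16] studied overtake-free paths of quasi-reversible queues, which turn Poisson input into Poisson output. He pointed out that M/M/$c$ and processor-sharing queues are also quasi-reversible but allow overtaking. To extend the calculation of the AoI to them, he asked for the probability that a packet is not overtaken, and for the sojourn time distribution of such packets.

In this paper we answer both questions, and calculate the AoI, asymptotically for a long path of identical exponential nodes at fixed load. The model is in Sect. 3. Theorem 1, in Sect. 4, gives
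$$
\bar H^\alpha=nm-\sigma\sqrt{n\log n}+\sigma\sqrt{\frac n{\log n}}\left(\log\log n-\log\frac{\lambda_\alpha\sigma}{\sqrt{2\pi}}-\gamma+o(1)\right),\tag{1}
$$
where $nm$ is the mean end-to-end delay and $\gamma$ is Euler's constant. The same constant $\sigma$ governs the other two answers. We characterize it as a limit and do not obtain a closed form.

The difficulty is that overtaking makes the sojourn times of a packet at different nodes dependent, and the age is determined by rare, very fast packets. We condition on all arrival and departure instants, which form Poisson processes at every node. The remaining randomness is a sequence of shuffles of packet identities. Its effect is described by a one-dimensional martingale, whose variance we estimate accurately enough to count the fastest packets. Sect. 5 applies the result to processor sharing and to a path with two classes.

## 2 Related work

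The analysis of the AoI in First-Come-First-Served (FCFS) queues began in [14]. Two M/M/1 queues in tandem were solved in [13], and longer tandems were bounded within an interval of width $O(\sqrt n)$ in [21]. Lines of preemptive servers were solved in [24], and age-optimal multihop scheduling was studied in [4]. Out-of-order delivery has been analyzed in small systems, including parallel servers [1, 12], merging streams [22] and a processor-sharing node [10]. We know of no earlier calculation for long tandems of the queues considered here.

Sojourn times along overtake-free paths are independent [20], whereas independence fails for tandems of multiserver queues [7]. A central limit theorem for a tagged particle in zero-range dynamics, which include processor sharing, was proved in [23]. It describes a typical packet. The age depends on events of probability about $n^{-1/2}$ per packet.

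The closest mathematical results concern the leading particle of the symmetric exclusion process with constant rates. Its scaling was found in [2], its Gumbel law in [9], and a point process limit in [8]. The normalization in (1) has the same form. Our shuffles are instead generated by the queues, so they are random, dependent and often absent.

We borrow several techniques. The dual walk is an analogue of the one used by Biskup [5] to prove an invariance principle among dynamical conductances; see also [6]. Lemma 3 is an estimate of Krylov type, and its use to construct an invariant measure follows the approach of [5, 18]. Lemma 2 and the comparison with independent particles in Lemma 8 adapt standard arguments for exclusion processes [19, Ch. VIII]. We prove the versions we need.

## 3 The model

Update packets are generated as a Poisson process of rate $\lambda$ and visit nodes $1,\dots,n$ in order. Each belongs to class $\alpha$ with probability $q=\lambda_\alpha/\lambda\in(0,1]$, independently. Service requirements are independent across packets and nodes, and exponential with mean 1. No packet is dropped.

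Fix integers $c\ge1$ and $K\ge\max(c,2)$, where $K=\infty$ is allowed. A node holding $k$ packets works at total rate $\min(k,c)$. It divides this rate equally among the $\min(k,K)$ packets that reached it first. Thus $K=c\ge2$ gives the FCFS M/M/$c$ queue, and $c=1$, $K=\infty$ gives processor sharing.

We assume $0<\lambda<c$ and consider the stationary system. The queue lengths are those of M/M/$c$ queues in tandem. Hence they are independent at any fixed time, and the output of each node is Poisson (Burke's theorem; see [15]). The mean sojourn time at one node is denoted by $m$. Note that $m>1$.

A class-$\alpha$ packet is *informative* if no later-generated class-$\alpha$ packet leaves node $n$ before it. We write:

- $p^\alpha$ for the probability that a class-$\alpha$ packet is informative;
- $S_*^\alpha$ for the end-to-end sojourn time of a typical informative class-$\alpha$ packet;
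- $Z_n$ for the number of packets that a typical packet has overtaken on leaving node $n$, minus the number that have overtaken it;
- $F_n$ for the sojourn time obtained by matching arrivals to the path with departures from it in first-in-first-out order.

The variable $F_n$ depends only on the queue-length processes.

## 4 AoI in a path with overtaking

**Theorem 1.** *Fix $c,K,\lambda,\lambda_\alpha$ as in Sect. 3. The limit*
$$\sigma^2=\lim_{n\to\infty}\frac{\operatorname{Var}Z_n}{\lambda^2n}$$
*exists, with $0<\sigma<\infty$. As $n\to\infty$:*

*(a) The mean age satisfies (1).*

*(b) $p^\alpha\sim\dfrac1{\lambda_\alpha\sigma}\sqrt{\dfrac{\log n}{n}}$.*

*(c) For every bounded Lipschitz function $f$, and for $S$ equal to either $H^\alpha$ or $S_*^\alpha$,*
$$
Ef\!\left(\frac{S-nm+\sigma\sqrt{n\log n}}{\sqrt n}\right)-Ef\!\left(\frac{F_n-nm}{\sqrt n}\right)\to0 .
$$
*If $c=1$, the common limit law is normal with mean $0$ and variance $(1-\lambda)^{-2}$.*

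The rest of this section is the proof. Constants $C$ may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$, where $N$ (or $n$) is the large parameter. Later nodes do not affect earlier ones, so we let the path continue indefinitely.

### 4.1 Ranks and shuffles

We view the system from an arrival. Let $a_x$, $x\in\mathbb Z$, be the generation times, with $a_0=0$ and independent exponential gaps $A_x=a_x-a_{x-1}$. Let $X_x^j$ be independent exponential variables of mean 1, and put $d_x^0=a_x$.

Node $j$ receives arrivals at the times $d_x^{j-1}$. Its departure of *rank* $x$ occurs at the time $d_x^j$ when the work done since $d^j_{x-1}$ reaches $X_x^j$. We use the stationary version, obtained by starting empty in the remote past. The arrivals and departures of each busy period then have the same ranks, and $F_n=d_0^n$.

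To recover the identities of the packets, give the packet generated at $a_x$ the *label* $x$ and place it at *site* $x$. If node $j$ holds $k$ packets just before $d_x^j$, put
$$I_x^j=\{x,\dots,x+\min(k,K)-1\}.$$
Process the nodes in order, and the ranks within each busy period in increasing order. At $(j,x)$, permute the packets in $I_x^j$ uniformly at random, and let the packet now at site $x$ depart at time $d_x^j$.

This reproduces the model. Indeed, $I_x^j$ holds exactly the packets in service, and the waiting packets keep their order. By memorylessness, the departing packet is uniform among those in service, independently of the queue-length processes.

Let $P^\omega$ denote probability given all the $A_x$ and $X_x^j$. The shuffles depend on these only through the *environment* $\omega=(I_x^j)$. Let $T_{j,y}$ delete the first $j$ nodes and move site $y$ to the origin, and write $f(j,y)=f(T_{j,y}\omega)$. By Burke's theorem the gaps of $d^j$ are again independent exponentials, so each $T_{j,y}$ preserves the law of $\omega$. This law is ergodic under $T_{0,1}$, being a factor of an i.i.d. sequence.

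Let $B_j(x)$ be the number of ranks in the busy period of node $j$ that contains $x$. It has an exponential tail. Let $B^*$ be the least integer $b\ge1$ with $B_j(x)\le b$ for all $j\le n$ and $|x|\le nb$. By a union bound, each moment of $B^*$ is $O(n)$. Over $n$ nodes, packet 0 moves by at most $nB^*$, and no packet with label $\ge0$ gets below $-nB^*$. The displacements considered below therefore have moments polynomial in $n$. We may consequently ignore the complement of a w.o.p. event when taking their expectations.

Call site $y$ *active* at node $j$ if $y-1$ and $y$ lie in the same busy period there. Since $K\ge2$, this is equivalent to $y\in I^j_{y-1}$. Let $\tau\ge1$ be the first node at which site 0 is active.

**Lemma 1.** *We have $EF_n=nm$ and $P(|F_n-nm|>u)\le C\exp(-\min(u^2/n,u)/C)$. Moreover, $\tau$ has an exponential tail.*

*Proof.* The mean follows from Little's law. The number of packets in the path just after $d_0^n$ equals the number of arrivals in $(0,F_n]$. Departures and Poisson arrivals both see the stationary population. This number is therefore distributed as a sum of $n$ independent variables with mean $\lambda m$ and exponential tails.

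If $F_n>nm+u$, this number is at least the Poisson count in $(0,nm+u]$. If $F_n<nm-u$, it is at most the count in $(0,nm-u]$. In either case one of the two numbers deviates from its mean by at least $\lambda u/2$, and Bernstein's inequality gives the tail bound.

If $\tau>n$, rank 0 finds each of the first $n$ nodes empty. Then $d^n_{-1}-a_{-1}\le A_0+\sum_{j\le n}X_0^j$. The left side is distributed as $F_n$ and $m>1$, so this event is exponentially unlikely. ∎

**Lemma 2.** *Mark sites independently, with arbitrary probabilities, and move the marks by independent uniform shuffles of prescribed finite sets. Afterwards, for every finite $J$,*
$$P(\text{all sites of }J\text{ are marked})\le\prod_{y\in J}P(y\text{ is marked}).$$
*Hence the number $W$ of marks in any set satisfies $P(W=0)\le e^{-EW}$ and $EW^2\le EW+(EW)^2$.*

*Proof.* Initially there is equality. A shuffle of $I$ averages the left side over all replacements of $J\cap I$ by a subset of $I$ of the same size $k$. By Maclaurin's inequality, the average of the $k$-fold products of the old marginals on $I$ is at most the $k$th power of their mean. That mean is the new marginal, so the inequality is preserved. Apply it to unmarked sites for the first consequence, and to pairs of marked sites for the second. ∎

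### 4.2 The dual walk

Let $G_j(y)$ be the $P^\omega$-probability that site $y$ holds a label $\ge0$ after node $j$. Each shuffle averages $G$ over its interval. Thus $G_j$ is a distribution function, and $G_j(y)=P^\omega(Y_j\le y)$ for the following walk started at $Y_0=0$.

At a shuffle of $\{x_1,\dots,x_2\}$, the walk moves only if it is at an *interior* site $y\in\{x_1+1,\dots,x_2\}$. It then jumps to $x_1$ with probability $(x_2+1-y)/(x_2+1-x_1)$, and to $x_2+1$ otherwise. This rule makes $G$ constant on the interval and preserves its sum there, as required.

The walk is a martingale, and its step from $y$ at node $j$ is at most $B_j(y)$ in absolute value. Put
$$v_N=E^\omega Y_N^2=\sum_{j<N}E^\omega v_1(j,Y_j),\qquad V_N=v_N/N .$$
The label of the packet with final rank 0 is its net number of overtakes. By stationarity, $P(Z_n\ge x)=EG_n(-x)=P(-Y_n\ge x)$. Therefore
$$\operatorname{Var}Z_n=Ev_n.\tag2$$

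The next estimate prevents the walk from spending too long in unusual parts of the environment.

**Lemma 3.** *Let $R\ge1$, $R^2\ge v_N$ and $h(y)=1+y^2/R^2$. For every array $f(j,y)\ge0$,*
$$
\sum_{j<N}E^\omega f(j,Y_j)\le C\Big(R\sum_{j<N}\sum_y\frac{\tau(j,y)^2f(j,y)^2}{h(y)}\Big)^{1/2}.
$$

*Proof.* Write $g_j(y)=P^\omega(Y_j=y)$ and $\Phi(t)=-t\log t-(1-t)\log(1-t)$. After every shuffle up to node $N$, the walk has variance at most $R^2$. Chebyshev's inequality then gives
$$\sum_y\Phi(G_N(y))\le CR,\qquad -\Phi''(t)=\frac1{t(1-t)}\ge\frac{h(y)}2\quad\text{for }G(y-1)\le t\le G(y),$$
where $G$ is the distribution function at any such stage.

Averaging $G(y-1)$ and $G(y)$ therefore increases $\sum\Phi(G)$ by at least $h(y)g(y)^2/8$. By concavity, averaging a whole interval gains at least as much as averaging its even pairs, or its odd pairs. So a shuffle gains at least $\frac1{16}\sum h(y)g(y)^2$, summed over its interior sites.

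The mass at $y$ cannot decrease until $y$ is interior to a shuffle. Summing the gains gives
$$\sum_{i=1}^{N+1}\ \sum_{y\text{ active at }i}h(y)g_{i-1}(y)^2\le CR.$$
Here we declare all sites active at node $N+1$, which adds at most $\sum_y h(y)g_N(y)\le2$.

For $j<N$, let $i=\min(j+\tau(j,y),N+1)$. Then $g_j(y)\le g_{i-1}(y)$ and $\tau(j,y)\ge i-j$. Since $\sum k^{-2}<\infty$,
$$\sum_{j<N}\sum_yh(y)g_j(y)^2/\tau(j,y)^2\le CR.$$
The Cauchy–Schwarz inequality completes the proof. ∎

Lemma 3 is useful because averages over sites are concentrated.

**Lemma 4.** *Let $1\le L\le N^{1/3}$ and $f=\tau^i(V_L-\beta)^k$, where $i,k\in\{0,\dots,4\}$ and $\beta$ is deterministic and bounded. W.o.p., for all $j\le N$ and all intervals $J\subset[-2N^2,2N^2]$ of $\lceil N^{2/5}\rceil$ sites, the average of $f(j,\cdot)$ over $J$ is within $N^{-1/100}$ of $Ef$.*

*Proof.* Put $b=\lceil\log^2N\rceil$ and $t=\max(L,b)$. Take a second copy of the system that shares the $A_x$ and $X_x^j$ for $|x|\le5tb$ and is otherwise independent. W.o.p. both copies have $\tau\le b$, and $B_j(x)\le b$ for $j\le t$, $|x|\le5tb$. On this event $|f|\le Cb^{12}$. We claim that $f$ is then the same in both copies.

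Suppose that at node $j\le t$ the arrival times of the ranks in $[x_1,x_2]$ agree up to translation, where $[x_1-b,x_2+b]\subset[-5tb,5tb]$. Consider the work done since the departure of rank $x_1-b$, which precedes the arrival of $x_1$. Between the arrivals of $x_1$ and $x_2$, this quantity evolves continuously by the same deterministic rule in both copies. Trajectories that meet stay together, so one copy is never ahead of the other.

That copy starts a busy period at some rank in $(x_1,x_1+b]$, and the other copy is then empty too. From there until the arrival of $x_2$, the copies coincide. Their departure times and intervals $I_x^j$ thus agree on $[x_1+b,x_2-b]$. By induction, the intervals agree for $j\le t$ and $|x|\le3tb$. These determine $f$, which proves the claim.

Truncate $f$ at $\pm Cb^{12}$, and let $\hat f$ be its conditional expectation given the shared variables. The claim gives $E|f-\hat f|=O(N^{-p})$ for every $p$. Translates of $\hat f$ more than $10tb$ apart are independent. Split $J$ into residue classes modulo $10tb+1$, each containing at least $N^{1/15-o(1)}$ sites. Hoeffding's inequality in each class, stationarity and a union bound finish the proof. ∎

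W.o.p. the walk stays in $|y|\le N\lceil\log^2N\rceil$ for $N$ nodes. We may therefore restrict the sums in Lemma 3 to $|y|\le N^2$ when combining the two lemmas.

### 4.3 The variance of the dual walk

**Lemma 5.** *There is a constant $C_0\ge1$ such that $V_N\le C_0$ w.o.p. There is also a constant $s>0$ such that $V_N\to s^2$ in $L^p$ for every finite $p$.*

*Proof.* Apply Lemma 3 to $f=v_1$ with $R^2=\max(N,v_N)$, and then Lemma 4. This gives $v_N\le CR\sqrt N$ w.o.p., which is the first assertion. It follows that $V_N$ is bounded in every $L^p$.

The sequence $\omega_j=T_{j,Y_j}\omega$ is a Markov chain. Define
$$Q_N(f)=E\Big[\mathbf 1_{\{V_N\le C_0\}}\frac1N\sum_{j<N}f(\omega_j)\Big].$$
Lemma 3 with $R^2=C_0N$, Jensen's inequality and stationarity give
$$|Q_N(f)|\le C\|\tau f\|_2.\tag3$$
By weak compactness in $L^2(\tau^2P)$, a subsequence converges to a probability measure $Q\ll P$ that also satisfies (3). It is invariant for the chain, because shifting the sum by one step changes $Q_N(f)$ by at most $2\|f\|_\infty/N$.

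We next show that every bounded harmonic function $\phi$ of the chain is $P$-a.s. constant. Put $D_j(y)=\phi(j,y+1)-\phi(j,y)$. Taking the expectation over one shuffle is a linear interpolation. Hence $D_0$ is obtained from $D_1$ by averaging over the intervals $I^1_x$, in reverse order.

In each busy period, therefore, $\sum D_0^2\le\sum D_1^2$, with equality only if none of the averagings changes anything. But $ED_0(0)^2=ED_1(0)^2$, and the mean of a stationary field equals the mean of its average over the busy period of 0. So equality holds a.s. in every busy period.

The same argument applies at every node. Thus $D_j=D_0$ for all $j$, and $D_0(y-1)=D_0(y)$ whenever $y$ is active at some node. By Lemma 1 this covers every $y$. Since $\phi$ is bounded, $D_0=0$. Ergodicity under $T_{0,1}$ now makes $\phi$ constant.

The $P^\omega$-probability of a shift-invariant event of the chain is harmonic. It is therefore a.s. constant. Each $\omega_j$ has a law absolutely continuous with respect to $P$, so by Lévy's zero–one law the constant is 0 or 1. Birkhoff's theorem gives $N^{-1}\sum_{j<N}f(\omega_j)\to Q(f)$ for bounded $f$, starting from $Q$-almost every $\omega$. This convergence is itself an invariant event, so it also holds from $P$-almost every $\omega$.

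Apply this to $\min(v_1,k)$, bound the remainder by (3), and let $k\to\infty$. We obtain $V_N\to s^2:=Q(v_1)$ in probability, and hence in every $L^p$.

Finally, $v_1>0$ whenever site 0 is active at node 1. If $s=0$, then under $Q$ the walk never moves and site 0 is never active. This contradicts $Q\ll P$ and Lemma 1. ∎

By (2), the limit defining $\sigma$ exists and $\sigma=s/\lambda$. To count rare packets we also need a rate of convergence.

**Lemma 6.** *W.o.p., $|V_N-s^2|\le(\log N)^{-8}$.*

*Proof.* Put $\delta_N=\|V_N-EV_N\|_4$, $L=\lfloor N^{1/3}\rfloor$ and $\delta=\delta_L+N^{-1/400}$. We will show that, for each fixed $\varepsilon>0$,
$$|V_N-EV_L|\le\varepsilon\delta\quad\text{w.o.p.}\tag4$$

This suffices. For large $N$ it gives $\delta_N\le4\varepsilon\delta$ and $|EV_N-EV_L|\le2\varepsilon\delta$. Take $\varepsilon=4^{-11}$. Since $\log L\ge\frac14\log N$, induction yields $\delta_N=O(\log^{-9}N)$. Summing the differences of the means along $N,N^3,N^9,\dots$ gives $EV_N-s^2=O(\log^{-9}N)$. The lemma then follows from (4).

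To prove (4), let $b=\lceil\log^2N\rceil$ and $f=V_L-EV_L$. We work on the w.o.p. event where $V_N\le C_0$, the required instances of Lemma 4 hold, and $B_j(y)\le b$ for $j\le2N$, $|y|\le2N^2$. Telescoping gives
$$\sum_{j<N}E^\omega f(j,Y_j)=\frac1L\sum_{j<N}(v_{j+L}-v_j)-NEV_L=N(V_N-EV_L)+O(Lb^2).\tag5$$
We estimate the left side by comparison with the heat equation.

*Regularity of $f$.* Linear interpolation preserves convexity, so $y^2+v_L(j,y)$ is convex in $y$. Also $0\le v_L\le Lb^2$ in the region concerned. Comparing values at distance $\lceil b\sqrt L\rceil$ shows that $|v_L(j,y+1)-v_L(j,y)|\le Cb\sqrt L$.

For a walk at $y$ after node $j$, we have
$$v_{L+1}(j,y)=v_1(j,y)+E^\omega v_L(j+1,Y_{j+1}),$$
and $0\le v_{L+1}-v_L\le b^2$. It follows that $|f|\le Cb^2$, and that $f$ changes by $O(b^2N^{-1/6})$ between neighbours in either coordinate.

*Truncation.* Fix $D\ge1$. Let $\chi(y)$ equal 1 for $|y|\le D\sqrt N$, equal 0 for $|y|\ge2D\sqrt N$, and be linear in between. Since $\|\tau f\|_2\le C\delta_L$, Lemmas 3 and 4 give
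$$\sum_{j<N}E^\omega|(1-\chi)f|(j,Y_j)\le CD^{-1/2}N\delta.\tag6$$

Take a smooth $\vartheta\ge0$, supported in $(-1,1)$, whose integer translates sum to 1. On $[0,N]\times\mathbb R$ define
$$\tilde f(t,y)=\sum_{j=0}^N\sum_x\chi(x)f(j,x)\vartheta(t-j)\vartheta(y-x).$$
This function equals $\chi f$ at lattice points. Its derivatives of orders 1 to 4 are $O(b^2N^{-1/6})$. By Jensen's inequality and Lemma 4, $\iint\tilde f^4\le CDN^{3/2}\delta^4$.

*The heat equation.* Let $\mathcal P_t$ denote convolution with the centered normal density of variance $s^2t$, and put
$$u(t,\cdot)=\int_0^{N-t}\mathcal P_{t'}\tilde f(t+t',\cdot)\,dt'.$$
Then $u_t+\frac{s^2}2u_{yy}=-\tilde f$ and $u(N,\cdot)=0$. The parabolic Calderón–Zygmund inequality [17, Ch. 4] states that $\iint u_{yy}^4\le C\iint\tilde f^4$, with $C$ depending only on $s$.

We also have $\|(\mathcal P_t\phi)''\|_\infty\le\min(\|\phi''\|_\infty,C\|\phi\|_\infty/t)$. Therefore $u_{yy}=O(b^3)$, while $u_{yyy}$ and $u_{yyyy}$ are $O(b^3N^{-1/6})$. By the equation, the latter bound also holds for $u_{ty}$, $u_{tt}$ and $u_{tyy}$.

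For $t\ge N^{9/10}$, the value $\mathcal P_t\tilde f(t,\cdot)(0)$ is an average of weighted sums of $f(j,\cdot)$. The weights have sum at most 1 and total variation $O(N^{-9/20})$. Replacing them by constants on intervals of $\lceil N^{2/5}\rceil$ sites costs $O(b^2N^{-1/20})$. Lemma 4 and $Ef=0$ then bound this value by $O(N^{-1/100})$. Using $|\tilde f|\le Cb^2$ for smaller $t$, we obtain $u(0,0)=O(N^{99/100})$.

*Comparison with the walk.* Fix an integer $\ell\ge1$. Taylor's formula and the martingale property give, for $j\le N-\ell$,
$$\frac1\ell E^\omega\big[u(j+\ell,Y_{j+\ell})-u(j,Y_j)\mid Y_j\big]=\Big(-\chi f+\tfrac12(V_\ell-s^2)u_{yy}\Big)(j,Y_j)+O(N^{-1/7}).$$
Take expectations and sum over $j$. The left side telescopes to $-u(0,0)$, up to boundary errors bounded by a power of $b$. Hence
$$\sum_{j<N}E^\omega(\chi f)(j,Y_j)=\frac12\sum_{j<N}E^\omega\big((V_\ell-s^2)u_{yy}\big)(j,Y_j)+O(N^{99/100}).\tag7$$

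In bounding the last sum, we may replace $|u_{yy}(j,y)|$ by its average over $[j,j+1]\times[y,y+1]$, within the same error. Put $\eta_\ell=\|\tau(V_\ell-s^2)\|_4$. Lemma 3, the Cauchy–Schwarz inequality and Lemma 4 bound the resulting sum by
$$CN^{1/4}\Big(\sum_{j<N}\sum_{|y|\le N^2}\frac{\tau^4(V_\ell-s^2)^4}{h}\Big)^{1/4}\Big(\iint u_{yy}^4\Big)^{1/4}\le C(\eta_\ell+o(1))D^{1/4}N\delta .$$

Together with (5)–(7), this gives
$$|V_N-EV_L|\le C\big(D^{-1/2}+\eta_\ell D^{1/4}+o(1)\big)\delta,$$
where $C$ does not depend on $D$ or $\ell$. By Lemmas 1 and 5, $\eta_\ell\to0$. Choosing first $D$ and then $\ell$ large proves (4). ∎

### 4.4 The fastest packets

From now on $N=\lfloor n^{1/4}\rfloor$ and $b=\lceil\log^2n\rceil$. Call $\omega$ *good* if $B_j(y)\le b$ and $|V_N(j,y)-s^2|\le(\log N)^{-8}$ for all $j\le n$ and $|y|\le n^3$. By Lemma 6 and a union bound, $\omega$ is good w.o.p.

Let $\Psi(v)=E(\mathcal N-v)^+$, where $\mathcal N$ is standard normal. Define $z,r,w$ by
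$$s\sqrt n\,\Psi(z)=1,\qquad r=s\sqrt n\,z,\qquad w=s\sqrt n/z .$$
Since $\Psi(v)\sim e^{-v^2/2}/(\sqrt{2\pi}\,v^2)$,
$$z=\sqrt{\log n}+\frac{\log(s/\sqrt{2\pi})-\log\log n+o(1)}{\sqrt{\log n}}.\tag8$$
Let $W(\xi,\zeta)$ count the packets with label $\ge r+\xi w$ and final rank $\le\zeta w$.

**Lemma 7.** *Put $t=\zeta-\xi$ and $\Lambda=E^\omega W(\xi,\zeta)$. Uniformly over good $\omega$ and $|\xi|,|\zeta|\le n$:*

- *$\Lambda\to e^t$ for fixed $t$;*
- *$\Lambda\le Ce^t+O(n^{-p})$ for $t\le0$ and every $p$;*
- *$e^{t/2}/C\le\Lambda\le Ce^{2t}$ for $0\le t\le z^2/2$.*

*Proof.* Start the dual walk at $\lceil r+\xi w\rceil$. Summing its distribution function gives $\Lambda=E^\omega(\lfloor\zeta w\rfloor+1-Y_n)^+$.

The martingale $(Y_{iN})_i$ has increments bounded by $Nb$. The Skorokhod embedding [11, Appendix I] realizes it as a Brownian motion at stopping times. The increments of these times have conditional means $v_N(iN,Y_{iN})$ and conditional $p$th moments $O((Nb)^{2p})$.

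By Burkholder's inequality, the total time differs from the sum of its conditional means by $O(n^{7/8}b^2)$ in every $L^p$. It is therefore $s^2n+O(n\log^{-8}n)$, w.o.p. under $P^\omega$. By the Brownian maximal inequality, w.o.p.
$$Y_n-Y_0=s\sqrt n\,\big(\mathcal N+O(\log^{-2}n)\big).$$
Since $|Y_n-Y_0|\le nb$ always, we obtain
$$\Lambda=s\sqrt n\,\Psi\big(z-t/z+O(\log^{-2}n)\big)+O(n^{-p}).$$
The function $-\Psi'(v)/\Psi(v)$ is increasing, at least $v$, and asymptotic to $v$. All three assertions follow. ∎

**Lemma 8.** *Along any sequence of good environments, the points $\big((\text{label}-r)/w,\ \text{final rank}/w\big)$ converge in law to a Poisson process with intensity $e^{\zeta-\xi}d\xi\,d\zeta$. The convergence includes the joint law of any finitely many of the counts $W(\xi,\zeta)$.*

*Proof.* Fix $(\xi_i,\zeta_i)$ for $i\le k$, with repetitions allowed. Consider the expected number of $k$-tuples of distinct packets whose $i$th member is counted by $W(\xi_i,\zeta_i)$. It suffices to show that it tends to $\prod_ie^{\zeta_i-\xi_i}$. By multilinearity, this gives the Poisson mixed factorial moments for disjoint sets formed from such quadrants.

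Only finitely many shuffles matter. Number them in order by $t$, and define the following probabilities after shuffle $t$:

- $G_t^i(y)$, that site $y$ holds a label $\ge r+\xi_iw$;
- $\psi_t(y)$, that the packet at $y$ ends with rank $\le w\max_i\zeta_i$;
- $\psi_t^{(k)}(y_1,\dots,y_k)$, that the packets at the distinct sites $y_i$ end with ranks $\le\zeta_iw$, respectively.

Lemma 2, applied to the shuffles in reverse order, gives $\psi_t^{(k)}\le\prod_i\psi_t(y_i)$. The sum $\sum_yG_t^i(y)\psi_t(y)$ does not depend on $t$, and it is $O(1)$ by Lemma 7.

We first bound the individual terms of that sum. Put $\theta=1/w$. Since $\theta Nb=O(n^{-1/5})$ and $n\theta^2=O(\log n)$, expanding the exponential over blocks of $N$ nodes gives
$$E^\omega\big[e^{-\theta(Y_{j'}-Y_j)}\mid Y_j=y\big]\le Ce^{(j'-j)s^2\theta^2/2}\qquad(j\le j'\le n,\ |y|\le n^2).$$
Consequently, after node $j$,
$$G^i(y)\le Ce^{\theta(y-r)+js^2\theta^2/2},\qquad\psi(y)\le Ce^{-\theta y+(n-j)s^2\theta^2/2}.\tag9$$

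The first bound is Markov's inequality. For the second, let $y^*=\lfloor w\max_i\zeta_i\rfloor$. Then $\sum_{x\ge x_0}\psi(x)=E^\omega(y^*+1-Y_n)^+$ for the walk started at $x_0$ after node $j$. Use $a^+\le we^{\theta a}$, take $x_0=y-\lceil w\rceil$, and note that $\psi$ is nonincreasing.

Since $\theta b\to0$, the bounds (9) also hold between the shuffles of one node. Thus, if shuffle $t$ acts on $I$,
$$\max_IG^i_{t-1}\cdot\max_I\psi_t\le\kappa:=Ce^{-z^2/2}=O(n^{-1/2}\log n).\tag{10}$$

Now interpolate by setting
$$\Gamma_t=\sum_{y_1,\dots,y_k\text{ distinct}}\psi_t^{(k)}(y_1,\dots,y_k)\prod_iG_t^i(y_i).$$
Initially this is the expectation we want. After the last shuffle it equals $\prod_iE^\omega W(\xi_i,\zeta_i)+O(\kappa)$.

To compare consecutive terms, write $G_{t-1}^i=G_t^i+e_i$. The function $e_i$ is supported on $I$, has mean zero there, and satisfies $|e_i|\le bG_t^i$. With $\pi$ a uniform permutation of $I$,
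$$\Gamma_{t-1}=\sum_{y_1,\dots,y_k\text{ distinct}}\psi_t^{(k)}(y_1,\dots,y_k)\,E_\pi\prod_i\big(G_t^i(y_i)+e_i(\pi y_i)\big).$$
On expanding the product, the terms with exactly one factor $e_i$ vanish. In each term with at least two such factors, keep two and bound the others by $bG_t^i$. Then (10) and $\psi_t\le1$ give
$$|\Gamma_{t-1}-\Gamma_t|\le Cb^k\sum_i\max_Ie_i^2\,\max_I\psi_t^2\le Cb^k\kappa^2\sum_i\frac{\max_Ie_i^2}{(\kappa+\max_IG_{t-1}^i)^2}.$$

By Taylor's formula, the last fraction is at most twice the increase of $\sum_{y\in I}\log(\kappa+G^i(y))$ at this shuffle. By (9), the total of these increases is at most
$$\sum_{y<r+\xi_iw}\log\big(1+G^i_{\rm final}(y)/\kappa\big)\le Cw+Cr\log n .$$
The total change of $\Gamma$ is therefore $O(b^k\kappa^2r\log n)$, which tends to 0. Lemma 7 completes the proof. ∎

### 4.5 Calculation of the age

*Proof of Theorem 1(a).* The age at time $u$ exceeds $u$ exactly when no class-$\alpha$ packet generated since time 0 has been delivered. By stationarity, $H^\alpha$ is distributed as the first such delivery time.

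Give label 0 to the first packet generated after time 0. By the Palm inversion formula, this replaces $P$ by $\hat P=\lambda A_0P$, and the wait for that packet is uniform on $(0,A_0)$. Thus $H^\alpha$ has the $\hat P$-law of $d_M^n+A'$, where $0\le A'\le A_0$ and $M$ is the least final rank of a class-$\alpha$ packet with label $\ge0$.

Put $U=(M+\lceil r\rceil)/w$. Apply Lemma 8 with the sites translated by $\lceil r\rceil$, and thin the points with probability $q$. This gives
$$P^\omega(U>\zeta)\to\exp(-qe^\zeta)\quad\text{in probability}.$$
Lemmas 2 and 7 give the following tails, up to errors $O(n^{-p})$:
$$P(U\le-t)\le Ce^{-t}\quad(t\ge0),\qquad P(U>t)\le\exp(-e^{t/2}/C)\quad(0\le t\le z^2/2).$$
With the polynomial bounds of Sect. 4.1, these show that every moment of $U$ is bounded. Since $A_0$ is fixed under $P^\omega$ and has all moments, both the limit law and the moment bounds carry over to $\hat P$. In particular, $\hat EU\to-\gamma-\log q$.

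The gaps of $d^n$ are i.i.d. exponential under $P$. Hence
$$|d_x^n-d_0^n-x/\lambda|\le\Xi\,(1+|x|)^{3/4}\quad\text{for all }x,\tag{11}$$
where $\Xi$ has all moments and its law does not depend on $n$. Therefore
$$d_M^n+A'=F_n-\frac r\lambda+\frac w\lambda U+o(w)\quad\text{in }L^1(\hat P).\tag{12}$$

It remains to remove the bias from $F_n$. Let $f$ be 1-Lipschitz and $k=\lceil\sqrt n\rceil$. By stationarity,
$$\hat Ef(F_n)-Ef(F_n)=\frac1k\sum_{x=1}^kE\big[(\lambda A_x-1)\big(f(d_x^n-a_x)-f(nm)\big)\big].$$
Replacing $d_x^n-a_x$ by $F_n$ costs $O(\sqrt k)$. The remaining expression is $O(\sqrt{n/k})$, by the Cauchy–Schwarz inequality and Lemma 1. Thus
$$|\hat Ef(F_n)-Ef(F_n)|\le Cn^{1/4}.\tag{13}$$
Taking means in (12) now gives
$$\bar H^\alpha=nm-\frac r\lambda-\frac w\lambda\big(\gamma+\log q+o(1)\big).$$
Substituting (8) and $qs=\lambda_\alpha\sigma$ yields (1). ∎

*Proof of Theorem 1(b).* Let $N_*$ count the informative class-$\alpha$ packets with final rank in $(0,w]$. Then $EN_*=qp^\alpha\lfloor w\rfloor$.

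In the thinned Poisson limit, a point is informative if no other point has larger $\xi$ and smaller $\zeta$. The expected number of such points with $0<\zeta\le1$ is
$$\int_0^1\!\!\int_{\mathbb R}qe^{\zeta-\xi}\exp(-qe^{\zeta-\xi})\,d\xi\,d\zeta=1 .$$

To pass to this limit, let $\Theta$ be the least integer $t\ge0$ for which $W(-t,0)$ counts a class-$\alpha$ packet. On $\{\Theta\le t\}$ we have $N_*\le W(-t,1)$, and $N_*$ is determined by the points counted by $W(-t,1)$. Their limits have distinct coordinates a.s. Lemma 8 therefore gives convergence in law of $N_*\mathbf 1_{\{\Theta\le t\}}$ for each fixed $t$.

For good $\omega$ and integers $0\le t\le z^2/2-1$, Lemmas 2 and 7 give
$$E^\omega W(-t,1)^2\le Ce^{4t},\qquad P^\omega(\Theta>t)\le\exp(-e^{t/2}/C).$$
So the truncated counts are bounded in $L^2$. By the Cauchy–Schwarz inequality, and using $N_*\le w$ beyond this range of $t$,
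$$E^\omega[N_*;\Theta>t_0]\le C\sum_{t>t_0}e^{2t}\exp(-e^{t/2}/C)+o(1).$$
Hence $N_*$ is uniformly integrable, and $E^\omega N_*\to1$ uniformly over good $\omega$. It follows that $p^\alpha\sim1/(qw)$, which is (b). ∎

*Proof of Theorem 1(c).* By (8), $r/\lambda=\sigma\sqrt{n\log n}+o(\sqrt n)$ and $w=o(\sqrt n)$. The assertion for $H^\alpha$ follows from (12) and (13).

A packet with label $x$ and final rank $y$ has sojourn time $F_n+(d_y^n-d_0^n)-a_x$. The packets counted by $N_*$ have $0<y\le w$. Their values of $(x-r)/w$ are jointly bounded in probability, from below by $-\Theta$ and from above by Lemma 7. By (11) and its analogue for $a_x$, all their sojourn times equal $F_n-r/\lambda+o(\sqrt n)$ in probability.

The expectation of a function of $S_*^\alpha$ is the expected sum of that function over these packets, divided by $EN_*$. Now $N_*$ is uniformly integrable, $E^\omega N_*\to1$, and $F_n$ is fixed under $P^\omega$. This proves the assertion for $S_*^\alpha$.

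If $c=1$, then $F_n$ is the sojourn time through $n$ FCFS M/M/1 queues. It is thus a sum of $n$ independent exponentials of rate $1-\lambda$ [20], and the central limit theorem applies. ∎

**Remark.** In the overtake-free case $c=K=1$ there is no shuffling and $M$ is geometric. Equations (11) and (13) then give $\bar H^\alpha=nm+O(n^{1/4})$. The single-class tandem formula of [16] equals $n(m-\lambda)+1/\lambda$ in our units, so it cannot hold for large $n$. The discrepancy is also visible in the results of [13, 21]. It arises because the derivation in [16] identifies the interarrival time at each node with the interarrival time at the entry of the path.

## 5 Examples

### 5.1 Processor-sharing queues in tandem

Take $c=1$ and $K=\infty$, so that $m=1/(1-\lambda)$. In this case $\sigma\ge m$.

To see this, let $X$ be the total service requirement of packet 0, and let $S$ be its sojourn time. In a network of processor-sharing nodes, the mean sojourn time of a class at a node is its mean requirement divided by one minus the load, for arbitrary service distributions [3, 15]. Defining classes by increasingly fine rectangular partitions of the vector of requirements gives $E[S\mid X]=mX$. Hence $\operatorname{Cov}(S,X)=nm$, while $\operatorname{Var}X=n$.

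Repeat the argument for (13), with the centered total requirements of successive packets in place of $\lambda A_x-1$. It gives $\operatorname{Cov}(F_n,X)=O(n^{3/4})$. By the Cauchy–Schwarz inequality,
$$E(S-F_n)^2\ge(m^2-o(1))\,n.$$
On the other hand, the final rank of packet 0 is distributed as $-Z_n$, so (11) gives $E(S-F_n)^2\sim\sigma^2n$. Therefore $\sigma\ge m$, and
$$\bar H^\alpha\le\frac{n-(1-o(1))\sqrt{n\log n}}{1-\lambda}.$$
FCFS and processor sharing have the same queue-length processes and the same mean delay. By the Remark above, processor sharing nevertheless has the smaller age on every sufficiently long path, at each fixed load, and the difference tends to infinity.

### 5.2 A path with two classes

Let classes $\alpha$ and $\beta$ share any of the paths of Sect. 3, with fixed positive rates. From (1),
$$\bar H^\alpha-\bar H^\beta=\sigma\sqrt{\frac n{\log n}}\left(\log\frac{\lambda_\beta}{\lambda_\alpha}+o(1)\right).$$
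The division of the total rate thus affects only the last term of the expansion.

By Theorem 1(b), both classes deliver informative packets at the same asymptotic rate,
$$\lambda_\alpha p^\alpha\sim\lambda_\beta p^\beta\sim\frac1\sigma\sqrt{\frac{\log n}n}.$$
A class that sends more packets obtains slightly fresher updates, but to leading order it does not obtain more of them.

## 6 Conclusions and open issues

For long tandems of identical exponential queues with overtaking, at fixed load, we have found the asymptotic AoI, the probability that a packet is informative, and the sojourn time of informative packets. One constant, which measures how fast packets lose their order, enters all three. Only a vanishing fraction of the packets is informative, and these packets are fast enough to bring the age below the mean delay.

Several questions remain. We have no closed form for $\sigma$, and no bound on how long the path must be before (1) is numerically accurate. For $c\ge2$, Theorem 1(c) reduces the fluctuations to those of $F_n$, whose limit we have not derived. Finally, our proof uses identical nodes, exponential service and traffic that crosses the entire path. Cross traffic that enters and leaves along the path, and general service distributions under processor sharing, require further work.
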